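# A ZERO–ONE LAW FOR EIGENSIGNATURES

Claude

*Autonomous unpublished manuscript*

*Eigensignatures sort the ridges of a kernel density into modes, filaments and walls. They were designed for a few idealized spectra of the Hessian of the log density. We ask whether any other spectrum can persist as the bandwidth $h$ shrinks. For the Gaussian kernel the answer is no. For every distribution, at almost every point, if one eigenvalue multiplied by $h^2$ converges, then its limit is $0$ or $-1$. If the normalized signature converges, it is idealized and it gives the local dimension. On fractals of non-integer dimension it must oscillate by a definite amount. The law has a finite sample form that holds for every point cloud: with few exceptions, a data point whose signature is stable across bandwidths is either background or close to a sharp ridge.*

## 1 Introduction

Let $P$ be a distribution on $\mathbb R^D$ and let $p_h$ be its convolution with a Gaussian kernel of bandwidth $h$. When $P$ is the empirical distribution of a sample, $p_h$ is the kernel density estimator. Genovese, Perone-Pacifico, Verdinelli and Wasserman (2016) find low dimensional structure by filtering the ridges of $p_h$ with *eigensignatures* $S_0,\ldots,S_{D-1}$. These are functions of the eigenvalues $\lambda_1\ge\cdots\ge\lambda_D$ of the Hessian of $\log p_h$.

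The signatures are built around *idealized cases*. On a flat structure of dimension $d$, there are $d$ zero eigenvalues and the rest equal $-1/h^2$. Then $h^2S_d=1$ and the other signatures vanish, whatever the bandwidth.

Are there any other cases? Is there a structure that looks, say, half like a mode and half like a filament at all small bandwidths? At isolated points, intermediate spectra do persist. Where two segments cross at a right angle, $h^2\lambda_1$ and $h^2\lambda_2$ both tend to $-1/2$. One might expect a fractal with junctions everywhere to behave like this at most of its points.

We show that this is impossible. The following results make no assumption on $P$.

1. At $P$-almost every point, if a single $h^2\lambda_j$ converges as $h\to0$, its limit is $0$ or $-1$. Nothing is required of the other eigenvalues, and convergence along $h=2^{-k}$ is enough. Hence a limiting signature is idealized (Theorem 6).
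2. The limiting signature gives the local dimension of $P$. Where that dimension lies strictly between $j-1$ and $j$, the quantity $h^2\lambda_j$ oscillates. The oscillation has a lower bound depending only on $D$ and on the local dimension (Theorem 9).
3. For every data set and every $h$, all but a small fraction of the points satisfy the following. If the signature changes little over a fixed finite set of multiples of $h$, then it is nearly idealized. Unless it is nearly zero, a sharp ridge of the corresponding dimension passes nearby (Theorem 10).

The hypothesis in the first result concerns one eigenvalue, and only on the support of $P$, which may be a fractal. The proof changes scale twice. We first zoom in and use analyticity to obtain an identity on the whole space. This identity makes the log density quadratic along a line through each point. We then zoom out. The lines survive, while the heat equation becomes a first order equation along which the Hessian evolves explicitly. Only the values $0$ and $-1$ are fixed by that evolution.

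*Related Work.* Most work on these spectra assumes a geometry and computes its consequences. For manifolds, see Genovese et al. (2014), Stanczuk et al. (2022), Leung et al. (2025) and Chen et al. (2026). Local covariance matrices are treated in the same spirit by Little et al. (2017), Arias-Castro et al. (2017) and Díaz Martínez et al. (2015). The most general results that we know are those of Brosse and Dalalyan (2026), for manifolds with corners, and Zhao and Ni (2026), for points with a homogeneous tangent measure. Wu and Verdú (2011) found that an averaged version of the one-dimensional Hessian oscillates for certain self-similar distributions. We have not found a result in the literature that restricts the limit of an individual eigenvalue for a general distribution.

The closest relatives of our theorem are in geometric measure theory. Marstrand (1964) proved that if $P(B(x,r))/r^s$ has a positive finite limit on a set of positive measure, then $s$ is an integer. Preiss (1987) proved rectifiability under this hypothesis. Later criteria, such as those of Azzam and Tolsa (2015) and Dąbrowski (2021), assume that deviations from flatness are square summable over scales. We assume neither a power law nor approximate flatness. We do use Preiss's tangent measures, and the idea of exploiting the analyticity of Gaussian integrals is due to Kirchheim and Preiss (2002). Other tools are credited where they appear.

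*Outline.* Section 2 gives background and Section 3 defines stability. Section 4 contains examples showing that the qualifications in our theorems are needed. Section 5 proves the zero–one law and Section 6 proves the finite sample version. Section 7 discusses open problems.

## 2 Background: Ridges and Signatures

Infinite measures arise as limits, so we allow them from the start. A nonzero Borel measure $\nu$ on $\mathbb R^D$ is *admissible* if $\int e^{-\|z\|^2/8}d\nu(z)<\infty$. For $0<h<2$, and for all $h>0$ if $\nu$ is finite, define

$$
Z_\nu(x,h)=\int e^{-\|z-x\|^2/2h^2}d\nu(z),\qquad
d\nu_{x,h}(z)=\frac{e^{-\|z-x\|^2/2h^2}}{Z_\nu(x,h)}\,d\nu(z).
$$

Thus $p_h$ is a constant multiple of $Z_P(\cdot,h)$. Let $g$ and $H$ be the gradient and Hessian of $\log Z_\nu(\cdot,h)$. Differentiating twice gives the identity of Hatsell and Nolte (1971),

$$
C_\nu(x,h):=I+h^2H=h^{-2}\,\mathrm{Cov}(\nu_{x,h}). \tag{1}
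$$

This matrix is unchanged if $\nu$ is multiplied by a constant. It is also unchanged if $\nu$ and $x$ are translated together, or if $\nu$, $x$ and $h$ are dilated together. Its eigenvalues are $c_j=1+h^2\lambda_j\ge0$. Put

$$
a_j=\max(1-c_j,0)=h^2|\lambda_j\wedge0|,\qquad 0\le a_1\le\cdots\le a_D\le1 .
$$

The *normalized signature* is the vector $\sigma=(\sigma_0,\ldots,\sigma_{D-1})$, where

$$
\sigma_d=h^2S_d=\frac{a_{d+1}^2}{a_D}\prod_{i=1}^d\Bigl(1-\frac{a_i}{a_D}\Bigr), \tag{2}
$$

and $\sigma=0$ if $a_D=0$. The denominators use the smallest eigenvalue $\lambda_D$, as in the three-dimensional formulas of Genovese et al. (2016).

For $d=0,\ldots,D$, let $a^{(d)}$ consist of $d$ zeros followed by $D-d$ ones. These are the idealized cases. We write $e_d$ for the signature of $a^{(d)}$. For $d<D$ it has $\sigma_d=1$ and all other entries $0$. The vector $e_D=0$ corresponds to background.

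Where $\lambda_{d+1}<\lambda_d$, let $L$ project onto the eigenvectors of $\lambda_{d+1},\ldots,\lambda_D$. For $d=0$ take $L=I$. The *ridge* $R_d$ is the set of such points with $Lg=0$ and $\lambda_{d+1}<0$. The *sharp ridge* at threshold $T$ is $R_d^\dagger(T)=\{x\in R_d:S_d(x)>T\}$.

We use three standard facts. The first two hold for any locally finite measure $\nu$ (Mattila 1995, Theorem 2.12 and Corollary 2.14). The third is Alexandrov's theorem (Villani 2009, Theorem 14.25).

(F1) At $\nu$-almost every $x$, $\liminf_{r\to0}\nu(B(x,r))/r^D>0$. Hence $\liminf_{h\to0}Z_\nu(x,h)/h^D>0$.

(F2) If $E$ is Borel, then $\nu(B(x,r)\setminus E)/\nu(B(x,r))\to0$ as $r\to0$ at $\nu$-almost every $x\in E$.

(F3) Let $\Psi:\mathbb R^D\to\mathbb R$ be convex. At Lebesgue almost every $\theta$, it is differentiable and there is a symmetric matrix $A\succeq0$ with

$$
\Psi(\theta+w)=\Psi(\theta)+\nabla\Psi(\theta)^Tw+\tfrac12w^TAw+o(\|w\|^2).
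$$

Moreover, every subgradient at $\theta+w$ equals $\nabla\Psi(\theta)+Aw+o(\|w\|)$. We call $\theta$ an *Alexandrov point* with Hessian $A$.

## 3 Stable Signatures

A *grid* is a decreasing sequence $h_k\to0$ with $\inf_k h_{k+1}/h_k>0$. Every grid has a subsequence whose successive ratios lie in $[q,1/2]$ for some $q>0$. We call such a subsequence a *$q$-grid*.

For a finite sample the limit $h\to0$ is uninformative, since every data point becomes a mode. Instead we compare finitely many bandwidths. Fix positive numbers $1=\rho_0>\rho_1>\cdots$ with $\inf_l\rho_{l+1}/\rho_l>0$. One choice is $\rho_l=2^{-l}$. Another is $\rho_l=(1+2^{-l})/2$, which keeps all the bandwidths in $[h/2,h]$. A quantity $f$ is *$(\delta,N)$-stable* at $(x,h)$ if

$$
\|f(x,\rho_lh)-f(x,h)\|_\infty\le\delta,\qquad l=1,\ldots,N .
$$

The signature ignores the sizes of the positive eigenvalues. The next lemma shows that it loses nothing else.

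**Lemma 1.** *The map $a\mapsto\sigma$ is a homeomorphism from $\{0\le a_1\le\cdots\le a_D\le1\}$ onto its image.*

**Proof.** The map is continuous, including at $a=0$, because $0\le\sigma_d\le a_D$. Its domain is compact, so it suffices to show that it is injective.

If $a\ne0$, let $m$ be the first index with $a_m=a_D$. Then $\sigma_{m-1}>0$ and $\sigma_j=0$ for $j\ge m$. So $\sigma$ determines whether $a=0$, and otherwise it determines $m$. With $t_i=a_i/a_D$,

$$
t_{j+1}^2=\frac{\sigma_j}{a_D\prod_{i\le j}(1-t_i)},\qquad 0\le j<m. \tag{3}
$$

Suppose that $a'$ has the same signature and $a_D<a_D'$. Induction in (3) gives $t_j\ge t_j'$ for $j<m$, and then $t_m>t_m'$. This is impossible because $t_m=t_m'=1$. Hence $\sigma$ determines $a_D$, and (3) determines the rest of $a$. $\Box$

## 4 Examples

### 4.1 Flat Structures

Let $P$ be uniform on a $d$-dimensional cube. At each point of its relative interior, $C_P(x,h)$ tends to the projection onto the directions of the cube. So $\sigma\to e_d$, and every idealized limit occurs.

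### 4.2 Intersecting Segments

Let $P$ be uniform on two segments that cross at $x$, with unit directions $u$ and $v$ at angle $2\alpha$. By (1), $C_P(x,h)\to(uu^T+vv^T)/2$. This matrix has eigenvalues $\cos^2\alpha$ and $\sin^2\alpha$. Every number in $(-1,0)$ is thus a limit of some $h^2\lambda_j$, and an exceptional null set must be allowed.

### 4.3 Sparse Bandwidths

Consider two equal atoms on the line at distance $uh$. At either atom, (1) gives

$$
c_1=\varphi(u):=\frac{u^2}{4\cosh^2(u^2/4)} .
$$

Let $h_k$ be any sequence with $h_{k+1}/h_k\to0$. Dropping some initial terms, assume $h_{k+1}\le h_k/4$. Let $P$ be the law of $\sum_k\xi_kh_k$, where the $\xi_k$ are independent fair bits, and let $x$ be in its support.

The points sharing the first $k-1$ bits of $x$ form two clusters. Each has mass $2^{-k}$ and diameter $o(h_k)$, and one is the other shifted by $h_k$. The points that first differ from $x$ at bit $l<k$ have mass $2^{-l}$ and lie at distance between $2h_l/3$ and $4h_l/3$. Put $u_l=h_l/h_k\ge4^{k-l-1}h_{k-1}/h_k$. The relative contribution of these points to the rescaled moments of order at most two is

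$$
O\Bigl(\sum_{l<k}2^{k-l}u_l^2e^{-2u_l^2/9}\Bigr)\to0 .
$$

Hence $c_1(x,h_k)\to\varphi(1)\approx0.235$ at every point of the support. So the zero–one law fails along every sequence whose ratios tend to zero.

### 4.4 High Dimensions

Let $P$ be uniform on the vertices of a box with side lengths $\ell_i=i/\sqrt D$, $i=0,\ldots,D-1$. At every vertex, $C_P$ is diagonal with entries $\varphi(\ell_i/h)$. Let $\varphi_*=\max\varphi\approx0.448$. Since $\ell_0=0$ we have $a_D=1$, so $\sigma_d=(1-c_{d+1})^2c_1\cdots c_d$. As $D\to\infty$, each fixed $c_j$ tends to $\varphi_*$. Therefore

$$
\sigma_d(x,h)-(1-\varphi_*)^2\varphi_*^{\,d}\to0,
$$

uniformly in $d$, in the vertex $x$ and in $h$ from a compact subset of $(0,\infty)$. This signature is as stable as we like and is far from idealized. The constants in Theorem 10 must therefore depend on $D$.

## 5 Asymptotic Theory

### 5.1 Zooming In

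Let $\mathcal M_K$ be the set of measures with $Z_\nu(0,1)=1$ and $Z_\nu(0,2)=\int e^{-\|z\|^2/8}d\nu\le K$.

**Lemma 2.** *If $\nu$ is admissible, then $Z_\nu$ and $C_\nu$ are real analytic on $\mathbb R^D\times(0,2)$. Every sequence in $\mathcal M_K$ has a subsequence converging vaguely to a member of $\mathcal M_K$. Along it, $Z$, $g$ and $C$ converge locally uniformly on $\mathbb R^D\times(0,2)$.*

**Proof.** The integral $Z_\nu$ is holomorphic in $(x,h^{-2})$ for $\mathrm{Re}\,h^{-2}>1/4$, and it is positive at real points. The measures $e^{-\|z\|^2/8}d\nu$ with $\nu\in\mathcal M_K$ have bounded mass, which gives the subsequence. The kernel and its derivatives are $o(e^{-\|z\|^2/8})$ as $\|z\|\to\infty$, locally uniformly in $(x,h)$. So their integrals converge locally uniformly. $\Box$

**Lemma 3.** *Let $\nu$ be admissible, let $(h_k)$ be a $q$-grid, let $E$ be Borel and put $K=2q^{-D}$. For $\nu$-almost every $x\in E$ there are indices $k_n\to\infty$, a measure $\mu\in\mathcal M_K$ and a $q$-grid $(r_l)_{l\ge0}$ with $r_0=1$, such that:*

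*(a) If $y_n\to y$, then $C_\nu(x+h_{k_n}y_n,\,h_{k_n+l})\to C_\mu(y,r_l)$ for every $l$.*

*(b) Every $y\in\operatorname{supp}\mu$ is a limit of points $y_n$ with $x+h_{k_n}y_n\in E$.*

**Proof.** Let $x$ satisfy (F1) and (F2). Suppose that $Z_\nu(x,h_{k-1})>KZ_\nu(x,h_k)$ for all large $k$. Then $Z_\nu(x,h_k)=O(2^{-k}q^{kD})=o(h_k^D)$, contrary to (F1). So for infinitely many indices $k=k_n$,

$$
Z_\nu(x,2h_k)\le Z_\nu(x,h_{k-1})\le KZ_\nu(x,h_k).
$$

Let $\mu_n$ be the image of $\nu/Z_\nu(x,h_{k_n})$ under $z\mapsto(z-x)/h_{k_n}$. Then $\mu_n\in\mathcal M_K$. Pass to a subsequence along which $\mu_n\to\mu$ and $h_{k_n+l}/h_{k_n}\to r_l$ for each $l$. Lemma 2 gives (a).

Let $U$ be an open ball centered at $y\in\operatorname{supp}\mu$. Then $\liminf_n\mu_n(U)>0$. The $\mu_n$ are uniformly bounded on bounded sets, so (F2) shows that the part of $U$ outside $(E-x)/h_{k_n}$ has $\mu_n$-mass tending to $0$. Thus $U$ meets $(E-x)/h_{k_n}$ for all large $n$, which gives (b). $\Box$

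### 5.2 Zooming Out

The local part of the next lemma is classical; see Hartman and Nirenberg (1959).

**Lemma 4.** *Let $v$ be real analytic on $\mathbb R^D$ with $\det\nabla^2v\equiv0$. Through every point there passes a full line on which $\nabla v$ is constant.*

**Proof.** The Hessian has its maximal rank $m<D$ on a dense open set. Let $\theta$ be in this set. By the rank theorem, $\nabla v$ maps a neighborhood of $\theta$ onto an $m$-dimensional manifold $W$. The level set through $\theta$ is locally a connected manifold of dimension $D-m$, and its tangent space is the kernel of the Hessian.

At every point of this level set, the range of the Hessian is the tangent space of $W$ at $\nabla v(\theta)$. The Hessian is symmetric, so its kernel is also constant along the level set. The level set therefore contains a segment through $\theta$. By analyticity, $\nabla v$ is constant on the whole line. For the remaining points, take limits of such lines. $\Box$

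**Lemma 5.** *Let $\mu$ be admissible and let $1=r_0>r_1>\cdots\to0$. There are matrices $M_l\succeq0$, converging to the orthogonal projection onto the range of $M_0$, such that for every $l\ge0$:*

*(a) If $\gamma$ is an eigenvalue of $C_\mu(x,r_l)$ for all $x\in\mathbb R^D$, then $\gamma$ is an eigenvalue of $M_l$.*

*(b) For every $\epsilon>0$ there are points $x,x'$ with $C_\mu(x,r_l)\preceq M_l+\epsilon I$ and $C_\mu(x',r_l)\succeq M_l-\epsilon I$.*

**Proof.** *Step 1: the limit.* Put $s_l=r_l^{-2}$, $t_l=s_l-1$ and

$$
\Phi_l(\theta)=\log\int e^{\theta^Tz-s_l\|z\|^2/2}d\mu(z).
$$

This function is convex and analytic, and $C_\mu(x,r_l)=s_l\nabla^2\Phi_l(s_lx)$. It is bounded below by an affine function. Completing the square gives

$$
\Phi_l(\theta)\le\log Z_\mu(0,2)+\frac{\|\theta\|^2}{2(s_l-1/4)}. \tag{4}
$$

So the convex functions $\Phi_l^R(\theta)=R^{-2}\Phi_l(R\theta)$ are locally bounded, uniformly in $R\ge1$. Along some sequence $R\to\infty$ they converge locally uniformly to a convex function $\Psi_l$, for every $l$. Note that $\nabla^2\Phi_l^R(\theta)=\nabla^2\Phi_l(R\theta)$.

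For $l\ge1$, the function $e^{\Phi_0}$ is the convolution of $e^{\Phi_l}$ with the $N(0,t_lI)$ density. Hence

$$
e^{R^2\Phi_0^R(\eta)}=\Bigl(\frac{R^2}{2\pi t_l}\Bigr)^{D/2}\int\exp\Bigl\{R^2\Bigl[\Phi_l^R(\theta)-\frac{\|\theta-\eta\|^2}{2t_l}\Bigr]\Bigr\}\,d\theta .
$$

Since $t_l<s_l-1/4$, (4) shows that the bracket tends to $-\infty$ quadratically in $\theta$, uniformly in $R$. Laplace's method, as in Hopf (1950), gives

$$
\Psi_0(\eta)=\max_\theta\Bigl[\Psi_l(\theta)-\frac{\|\theta-\eta\|^2}{2t_l}\Bigr]. \tag{5}
$$

*Step 2: the matrices.* Let $\Psi_0$ be differentiable at $\eta$ and let $\theta$ attain the maximum in (5). The function $\Psi_0(\cdot)+\|\theta-\cdot\|^2/2t_l$ is minimized at $\eta$, so

$$
\theta=T_l(\eta):=\eta+t_l\nabla\Psi_0(\eta).
$$

By (5), the convex function $\Psi_l$ is touched from above at $\theta$ by a paraboloid with gradient $(\theta-\eta)/t_l$. So it is differentiable there, and

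$$
\nabla\Psi_l(T_l(\eta))=\nabla\Psi_0(\eta). \tag{6}
$$

Convexity of $\Psi_0$ gives $\|T_l(\eta)-T_l(\eta')\|\ge\|\eta-\eta'\|$. Thus the preimage of a Lebesgue null set under $T_l$ is null. By (F3) we can fix $\eta$ so that $\theta_l=T_l(\eta)$ is an Alexandrov point of $\Psi_l$ for every $l\ge0$, where $\theta_0=\eta$. Let $A_l$ be the Hessian there.

Expanding (6) at points $\eta+w$ where $\Psi_0$ is differentiable gives $A_l(I+t_lA_0)w=A_0w+o(\|w\|)$. Such $w$ are dense, so $A_l=A_0(I+t_lA_0)^{-1}$. Define

$$
M_l=s_lA_l=s_lA_0\bigl(I+(s_l-1)A_0\bigr)^{-1}.
$$

As $s_l\to\infty$, this converges to the projection onto the range of $A_0=M_0$.

*Step 3: proof of (a).* Put $\beta=\gamma/s_l$. The function $\Phi_l^R-\beta\|\cdot\|^2/2$ has singular Hessian everywhere. By Lemma 4 there is a unit vector $u_R$ with

$$
\nabla\Phi_l^R(\theta_l+\tau u_R)=\nabla\Phi_l^R(\theta_l)+\beta\tau u_R\qquad\text{for all }\tau\in\mathbb R .
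$$

Pass to a subsequence with $u_R\to u$. The gradients of convergent convex functions are locally bounded, and their limits are subgradients of the limit. Hence $\nabla\Psi_l(\theta_l)+\beta\tau u$ is a subgradient of $\Psi_l$ at $\theta_l+\tau u$. Letting $\tau\to0$ in (F3) gives $A_lu=\beta u$, that is, $M_lu=\gamma u$.

*Step 4: proof of (b).* This is the usual touching argument for viscosity solutions (Crandall et al. 1992). The function

$$
w\mapsto\Psi_l(\theta_l+w)-\nabla\Psi_l(\theta_l)^Tw-\tfrac12w^T(A_l+\epsilon s_l^{-1}I)w
$$

has a strict local maximum at $0$. If its first term is replaced by $\Phi_l^R(\theta_l+w)$ with $R$ large, there is still a local maximum nearby. At that point $s_l\nabla^2\Phi_l^R\preceq M_l+\epsilon I$. Using $-\epsilon$ and a local minimum gives the other inequality. $\Box$

### 5.3 The Zero–One Law

**Theorem 6.** *Let $\nu$ be admissible, for example any distribution. Let $(h_k)$ be a grid and let $\gamma:\mathbb R^D\to\mathbb R$ be Borel. Let $F$ be a function of symmetric matrices that is real analytic near the positive semidefinite cone and nondecreasing on that cone. The following hold at $\nu$-almost every $x$.*

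*(a) If $\min_j|c_j(x,h_k)-\gamma(x)|\to0$, then $\gamma(x)\in\{0,1\}$. In particular, if $h_k^2\lambda_j(x,h_k)$ converges for some $j$, its limit is $0$ or $-1$.*

*(b) If $\sigma(x,h_k)$ converges, its limit is one of $e_0,\ldots,e_D$.*

*(c) If $F(C_\nu(x,h_k))\to\gamma(x)$, then $\gamma(x)=F(\Pi)$ for some orthogonal projection $\Pi$.*

**Proof.** We prove (a) and (c) together. We may assume that $(h_k)$ is a $q$-grid.

*Step 1: an exact identity on a support.* By the theorems of Egorov and Lusin, the set where the hypothesis holds is, up to a null set, a countable union of compact sets $E$ on which $\gamma$ is continuous and the convergence is uniform. Let $x\in E$ satisfy Lemma 3 and write $\gamma=\gamma(x)$. Put $G(M)=\det(M-\gamma I)$ in case (a) and $G(M)=F(M)-\gamma$ in case (c). The two parts of Lemma 3 give

$$
G(C_\mu(y,r_l))=0\qquad\text{for all }y\in\operatorname{supp}\mu\text{ and all }l. \tag{7}
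$$

*Step 2: an identity everywhere.* Consider all admissible $\mu$ and all $q$-grids with $r_0=1$ that satisfy (7). Choose a pair for which the linear span $V$ of $\operatorname{supp}\mu$ has the smallest dimension. Let $f_l$ be the restriction of $G(C_\mu(\cdot,r_l))$ to $V$. It is analytic.

Suppose that some $f_l$ is not identically zero. Each of its zeros has finite order, and so belongs to one of the countably many smooth hypersurfaces

$$
\Gamma_\alpha=\{y\in V:\ \partial^\alpha f_l(y)=0,\ \nabla\partial^\alpha f_l(y)\ne0\}
$$

of $V$. By (7), one of them has positive $\mu$-measure. Apply Lemma 3 to $\mu$ and $E=\Gamma_\alpha\cap\operatorname{supp}\mu$. The new measure and grid again satisfy (7). By Lemma 3(b), the new support lies in a tangent space of $\Gamma_\alpha$. This contradicts the choice of $V$.

Hence every $f_l$ vanishes on $V$. The measure $\mu_{y,r}$ depends on $y$ only through its projection onto $V$. So $G(C_\mu(y,r_l))=0$ for all $y\in\mathbb R^D$ and all $l$.

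*Step 3: conclusion.* Let $M_l\to\Pi$ be given by Lemma 5. In case (a), $\gamma$ is an eigenvalue of every $M_l$. It is therefore an eigenvalue of $\Pi$, and so it is $0$ or $1$.

In case (c), the first inequality in Lemma 5(b) gives $\gamma\le F(M_l)$. The second gives matrices $C_\epsilon\succeq0$ with $F(C_\epsilon)=\gamma$ and $C_\epsilon\succeq M_l-\epsilon I$. These may be unbounded, so we truncate them. For $b>0$, the map $\psi_b(M)=bI-b^2(bI+M)^{-1}$ preserves order on $\{M\succ-bI\}$. For $M\succeq0$ it satisfies $0\preceq\psi_b(M)\preceq M$ and $\psi_b(M)\preceq bI$. A limit point $B$ of $\psi_b(C_\epsilon)$ as $\epsilon\to0$ thus has $B\succeq\psi_b(M_l)$ and $F(B)\le\gamma$. So $F(\psi_b(M_l))\le\gamma$, and letting $b\to\infty$ gives $F(M_l)\le\gamma$. Hence $\gamma=F(M_l)\to F(\Pi)$.

Finally we prove (b). If $\sigma$ converges, then so does each $a_j$, by Lemma 1. If the limit of $a_j$ were in $(0,1)$, then $c_j$ would converge to a point of $(0,1)$, contrary to (a). So the limit of $a$ is an ordered vector of zeros and ones. $\Box$

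**Remark:** Part (c) covers many other summaries of the spectrum. For example, a limit of $\operatorname{tr}C=D+h^2\Delta\log p_h$ is an integer almost everywhere. So is a limit of $\operatorname{tr}C^m$ for any positive integer $m$.

The law also holds for one signature alone, if it converges at all points within $O(h)$ of $x$.

**Theorem 7.** *Let $\nu$ be admissible, let $(h_k)$ be a grid and fix $d<D$. At $\nu$-almost every $x$, if there is a number $\gamma$ with $\sigma_d(x+h_ky,h_k)\to\gamma$ for every $y\in\mathbb R^D$, then $\gamma\in\{0,1\}$.*

**Proof.** Lemma 3(a) gives an admissible $\mu$ and a sequence $1=r_0>r_1>\cdots\to0$ with $\sigma_d(y,r_l)=\gamma$ for all $y\in\mathbb R^D$ and $l\ge1$. Among such pairs choose one for which the span $V$ of $\operatorname{supp}\mu$ has the smallest dimension $m$. Every $C_\mu$ has range in $V$, so the second inequality of Lemma 5(b) shows that $M_0$ does too.

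Suppose that the range of $M_0$ is smaller than $V$. Choose $x_n$ with $C_\mu(x_n,1)\preceq M_0+I/n$, and let $Q_n$ be $\mu_{x_n,1}$ translated to have mean zero. These distributions are tight, and a weak limit $Q$ is carried by the range of $M_0$.

The measure $e^{\|z\|^2/2}dQ_n$ is a translate of $\mu$ times the exponential of an affine function. Such a factor only shifts the argument $y$ in $C(y,r)$. So this measure also has $\sigma_d(\cdot,r_l)\equiv\gamma$. The identity passes to $e^{\|z\|^2/2}dQ$, because for $r_l<1$ the relevant moments are integrals of bounded continuous functions against $Q_n$. Dilate the limit measure and the bandwidths by $2$, and discard finitely many bandwidths. The dilated measure is admissible, which contradicts the choice of $m$.

Thus $M_l$ tends to the projection onto $V$. Choose $x_l'$ with $C_\mu(x_l',r_l)\succeq M_l-I/l$. These matrices have rank at most $m$, so $a(x_l',r_l)\to a^{(m)}$. Hence $\gamma$ is an entry of $e_m$. $\Box$

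### 5.4 Dimension

Let $\underline{\dim}(x)$ and $\overline{\dim}(x)$ be the lower and upper limits of $\log P(B(x,r))/\log r$ as $r\to0$. Part (b) of the next lemma uses a counting argument familiar from the study of porous measures; see Sahlsten et al. (2013).

**Lemma 8.** *For every $\epsilon>0$ there is $\eta=\eta(D,\epsilon)>0$ such that, for every distribution $P$, every $j$ and $P$-almost every $x$:*

*(a) $\underline{\dim}(x)\ge j\liminf_{h\to0}c_j(x,h)$.*

*(b) If $\limsup_{h\to0}c_j(x,h)<\eta$, then $\overline{\dim}(x)\le j-1+\epsilon$.*

**Proof.** We have

$$
\frac{\partial\log Z_P(x,h)}{\partial\log h}=h^{-2}\int\|z-x\|^2dP_{x,h}(z)\ge\operatorname{tr}C_P(x,h)\ge jc_j(x,h).
$$

Integrating, and using $P(B(x,h))\le e^{1/2}Z_P(x,h)$, gives (a).

For (b), fix an integer $b\ge3$ and put $\eta=(2Db^3e^{b+D/2})^{-1}$. Let $Q_n(x)$ be the $b$-adic cube of side $b^{-n}$ containing $x$, and let $z_n=Z_P(x,b^{-n})$. By Fubini's theorem we may translate $P$ so that $P$-almost every point has coordinates that are normal in base $b$. Then $B(x,b^{-n-1})\subset Q_n(x)$ outside a set of levels $n$ of upper density at most $2D/b$.

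By (F1), the nonnegative numbers $\log(z_n/z_{n+2})$, $n<N$, sum to at most $2DN\log b+O(1)$. So $z_n\le e^bz_{n+2}$ outside a set of levels of upper density at most $2D(\log b)/b$. Comparing the two kernels outside the ball gives

$$
z_{n+2}\le P(B(x,b^{-n-1}))+e^{-(b^2-1)/2}z_n,
$$

and $e^{b-(b^2-1)/2}\le1/2$. Therefore

$$
z_n\le2e^bP(Q_n(x)) \tag{8}
$$

outside a set of levels of upper density at most $\omega=2D(1+\log b)/b$.

Call a cube $Q$ of level $n$ *thin* if all but a fraction $1/b$ of its mass lies within $b^{-n-1}$ of some affine $(j-1)$-plane. Suppose that (8) holds and $c_j(x,b^{-n})<\eta$. Take the plane through the mean of $P_{x,b^{-n}}$ spanned by the first $j-1$ eigenvectors. The mean squared distance to it under $P_{x,b^{-n}}$ is at most $D\eta b^{-2n}$, and the kernel is at least $e^{-D/2}$ on $Q_n(x)$. By Markov's inequality, the mass of $Q_n(x)$ farther than $b^{-n-1}$ from the plane is at most

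$$
e^{D/2}z_nD\eta b^2\le P(Q_n(x))/b .
$$

So $Q_n(x)$ is thin.

Fix a plane for each thin cube, and call a child of that cube *regular* if it meets the $b^{-n-1}$-neighborhood of the plane. There are at most $\kappa b^{j-1}$ regular children, where $\kappa=\kappa(D)\ge1$. Cubes that are not thin have no regular children. For $X\sim P$, given a thin $Q_n(X)$, the next cube is regular with probability at least $1-1/b$. We apply the strong law for bounded martingale differences. At almost every $x$ satisfying the hypothesis of (b), the levels where $Q_n(x)$ is not regular have upper density at most $\omega+1/b$.

Now assign weights to cubes, with $w=P$ at level $0$. A regular child receives a fraction $1/(2\kappa b^{j-1})$ of its parent's weight, and any other child receives $1/(2b^D)$. The weights at each level sum to at most $1$, so

$$
P\{x:\ w(Q_n(x))>n^2P(Q_n(x))\}\le n^{-2}.
$$

By Borel–Cantelli, $P(Q_n(x))\ge w(Q_n(x))/n^2$ eventually, almost everywhere. Since $Q_n(x)\subset B(x,\sqrt D\,b^{-n})$,

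$$
\overline{\dim}(x)\le j-1+\log_b(2\kappa)+D(\omega+1/b).
$$

This is at most $j-1+\epsilon$ when $b$ is large in terms of $D$ and $\epsilon$. $\Box$

**Theorem 9.** *For every $\epsilon>0$ there is $\delta=\delta(D,\epsilon)>0$ such that, for every distribution $P$ and $P$-almost every $x$:*

*(a) If $\sigma(x,h)$ converges as $h\to0$, then its limit is some $e_d$, and $\underline{\dim}(x)=\overline{\dim}(x)=d$.*

*(b) If $\overline{\dim}(x)\ge j-1+\epsilon$ and $\underline{\dim}(x)\le j-\epsilon$ for some $1\le j\le D$, then*

$$
\limsup_{h\to0}a_j(x,h)-\liminf_{h\to0}a_j(x,h)\ge\delta .
$$

**Proof.** In (a), Theorem 6 and Lemma 1 give $a\to a^{(d)}$ for some $d$. Thus $\liminf c_d\ge1$ if $d\ge1$, and $c_{d+1}\to0$ if $d<D$. Apply Lemma 8 with $\epsilon\to0$. When $d=D$ the upper bound comes from (F1).

For (b), apply Lemma 8 with $\epsilon/2$, and decrease $\eta$ so that $\eta\le\min(\epsilon/D,1/2)$. At almost every point in question, $\limsup c_j\ge\eta$ and $\liminf c_j\le1-\eta$. So the interval $[\liminf a_j,\limsup a_j]$ meets $[\eta,1-\eta]$.

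Suppose that no $\delta$ works. A countable decomposition then gives, for some $j$ and every $n$, a distribution $P_n$, a set $E_n$ with $P_n(E_n)>0$, and a closed interval $J_n$ of length at most $1/n$ meeting $[\eta,1-\eta]$. They satisfy $a_j(x,2^{-k})\in J_n$ for all $x\in E_n$ and all $k$ beyond an index depending only on $n$.

By Lemma 3 there is $\mu_n\in\mathcal M_K$, with $K=2^{D+1}$, for which $a_j(y,2^{-l})\in J_n$ for all $y\in\operatorname{supp}\mu_n$ and $l\ge0$. Along a subsequence, $\mu_n\to\mu$ and $J_n$ shrinks to a point $\alpha\in[\eta,1-\eta]$. Each point of $\operatorname{supp}\mu$ is a limit of points of $\operatorname{supp}\mu_n$. By Lemma 2, $c_j(y,2^{-l})=1-\alpha$ on $\operatorname{supp}\mu$ for all $l$. This contradicts Theorem 6(a). $\Box$

By Lemma 1, the lower bound in (b) gives one for the oscillation of $\sigma$, again depending only on $D$ and $\epsilon$.

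## 6 Finite Sample Theory

Because Theorem 6 holds for all admissible measures, it can be made uniform. Recall the ratios $\rho_l$ fixed in Section 3.

**Theorem 10.** *Let $0<\epsilon<1/2$. There are $\delta>0$ and $N$, depending only on $D$, $\epsilon$ and $(\rho_l)$, with the following property. For every distribution $P$ and every $h>0$, the following hold for all $x$ outside a set of $P$-probability at most $\epsilon$.*

*(a) For each $j$, if $a_j$ is $(\delta,N)$-stable at $(x,h)$, then $a_j(x,h)\notin[\epsilon,1-\epsilon]$.*

*(b) If $\sigma$ is $(\delta,N)$-stable at $(x,h)$, then $\|\sigma(x,h)-e_d\|_\infty<\epsilon$ for some $d\in\{0,\ldots,D\}$. If $d<D$, then also*

$$
\operatorname{dist}\Bigl(x,\ R_d^\dagger\bigl((1-\epsilon)/h^2\bigr)\Bigr)<\epsilon h .
$$

**Proof.** By dilation we may take $h=1$. There are $D+1$ assertions: one for each $j$, and (b). If the theorem fails, then for one fixed assertion and every $n$ there is a distribution $P_n$ with $P_n(B_n)>\epsilon/(D+1)$. Here $B_n$ is the Borel set of points that are $(1/n,n)$-stable and violate the conclusion.

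*Step 1: a limit.* Put $K=2^D(D+1)/\epsilon$. Integration over $x$ gives

$$
\int Z_{P_n}(x,2)\,dx=2^D(2\pi)^{D/2}<K(2\pi)^{D/2}P_n(B_n)=K\int Z_{P_n|B_n}(x,1)\,dx,
$$

where $P_n|B_n$ is the unnormalized restriction. So $Z_{P_n}(x,2)\le KZ_{P_n|B_n}(x,1)$ at some point, which we move to the origin.

Then $\nu_n=P_n/Z_{P_n}(0,1)$ belongs to $\mathcal M_K$. Its restriction $\beta_n$ to $B_n$ has $Z_{\beta_n}(0,1)\ge1/K$. As in Lemma 2, along a subsequence $\nu_n\to\nu$ and $\beta_n\to\beta$, with $0\ne\beta\le\nu$. Thus $E=\operatorname{supp}\beta$ has $\nu(E)>0$, and each $y\in E$ is a limit of points $y_n\in B_n$.

*Step 2: the limit is idealized.* In case (a), Lemma 2 shows that the limit $\nu$ satisfies

$$
a_j(y,\rho_l)=a_j(y,1)\qquad\text{for all }y\in E\text{ and all }l. \tag{9}
$$

In case (b), Lemmas 1 and 2 give (9) for every $j$.

Suppose that $y\in E$ has $0<a_j(y,1)<1$. Then $\gamma(y)=1-a_j(y,1)$ is an eigenvalue of $C_\nu(y,\rho_l)$ for all $l$. If $\rho_l\to0$, these bandwidths form a grid. Otherwise they accumulate in $(0,1)$, and the analytic function $r\mapsto\det(C_\nu(y,r)-\gamma(y)I)$ vanishes on all of $(0,2)$. In either case Theorem 6(a) shows that such points $y$ form a $\nu$-null set.

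In case (a) this is already a contradiction, since $a_j(y,1)\in[\epsilon,1-\epsilon]$ throughout $E$. In case (b) we may fix $y\in E$ with $a(y,1)=a^{(d)}$ for some $d$. The signature of $\nu_n$ at $(y_n,1)$ tends to $e_d$. If $d=D$, this contradicts $y_n\in B_n$.

*Step 3: the ridge.* Let $d<D$. The covariance $C_\nu(y,1)$ has rank $d$, so $\nu$ is carried by an affine $d$-plane. This plane contains $y$, because $y\in\operatorname{supp}\nu$. Let $L$ project onto its normal space, and let $W$ be the closed ball of radius $\epsilon/2$ about $0$ in that space. For $w\in W$, the limit $\nu$ has

$$
C_\nu(y+w,1)=C_\nu(y,1),\qquad Lg(y+w)=-w .
$$

The eigenvalue $0$ of this matrix is separated from the others by at least $1$. Let $g_n$ and $L_n$ be the gradient and ridge projector for $\nu_n$. For large $n$, the projector $L_n$ is defined and continuous on $y+W$, and $L_n\to L$ uniformly there. Hence

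$$
w\mapsto w+L\,L_n(y+w)\,g_n(y+w)
$$

tends to $0$ uniformly on $W$, and so maps $W$ into itself for large $n$. By Brouwer's theorem, $LL_ng_n=0$ at some point $y+w_n$. Since $\|L-L_n\|<1$, the projector $L$ is injective on the range of $L_n$. So $L_ng_n=0$ at that point.

Also $\lambda_{d+1}\to-1$ and $\sigma_d\to1$ at $y+w_n$. For large $n$, this point therefore lies on the sharp ridge $R_d^\dagger(1-\epsilon)$ of $\nu_n$, at distance less than $\epsilon$ from $y_n$. This contradicts $y_n\in B_n$. $\Box$

**Remark:** Take $P$ to be the empirical distribution of any $n$ points. No sampling model is needed, and no relation between $n$ and $h$. Genovese et al. (2016) choose their thresholds by looking for a flat spot in the empirical cdf of the signatures at the data points. Theorem 10 shows that, once unstable points are removed, at most $\epsilon n$ signature values lie in $[\epsilon/h^2,(1-\epsilon)/h^2]$ for each $d$. Up to $\epsilon n$ exceptions, all thresholds in that interval select the same stable points, and no stable point is selected in two different dimensions.

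## 7 Discussion

The idealized cases began as a heuristic for designing signatures. We have shown that, outside null sets, they are the only signatures that can persist across bandwidths. Several questions remain.

First, the constants $\delta$ and $N$ in Theorems 9 and 10 come from compactness, and we have no explicit values. Section 4.4 shows that those in Theorem 10 must deteriorate with $D$. Explicit bounds would turn that theorem into a calibrated procedure.

Second, Theorem 6 needs only one eigenvalue, but for signatures it uses the whole vector $\sigma$. Theorem 7 treats a single $\sigma_d$ under a stronger form of convergence. We do not know whether convergence of a single $\sigma_d(x,h)$ at the point $x$ itself forces the limit to be $0$ or $1$. The obstacle is that (2) is only piecewise analytic and is not monotone.

Finally, we used the Gaussian kernel both for analyticity and for the convolution identity behind (5). It would be interesting to know which other kernels obey a similar law.
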